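\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\Id}{\mathbf{I}_n}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\vv}[1]{\mathbf{#1}}

\title{Gossip Estimation of Ranks and Trimmed Means:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence of \textsc{GoTrim}, the gossip algorithm for trimmed means due to van Elst, Colin and Cl\'emen\c{c}on. Their main theorem bounds its bias by $\mathcal{O}(1/(c^2t))$ after a burn-in period, where $t$ counts iterations and $c$ measures the connectivity of the network. We give a short, self-contained proof based on two observations. Because swaps are isometries, the second moment of the rank error is controlled by a telescoping sum. Once each node's own weighting error is subtracted from its estimate, the remaining error satisfies a one-step contraction inequality. The resulting bound has a smaller constant and needs no burn-in. With a few more lines, the argument improves the dependence on $c$ and bounds the mean squared error. We also supply a correction term that the original statement needs in the degenerate case where nothing is trimmed.
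\end{abstract}

\section{Introduction}

Gossip algorithms let a network compute a statistic of its data through exchanges between neighbors, without a coordinator. The classical example is the mean \cite{boyd}, which a single faulty sensor can move arbitrarily far. The trimmed mean resists such faults, but it is harder to compute: a node cannot tell from its neighborhood whether its observation should be discarded.

Van Elst, Colin and Cl\'emen\c{c}on \cite{source} solved this problem by running two procedures together. \textsc{GoRank} estimates the rank of each observation, while \textsc{GoTrim} averages the observations whose estimated rank is currently central. Their main result \cite[Theorem~3]{source} is an $\mathcal{O}(1/t)$ bound on the bias of the combined procedure. Its proof has two substantial parts. The first expands the squared rank error into a double sum over pairs of times, and bounds the correlations by conditioning on products of random matrices. The second unrolls the averaging recursion, separates consensus from disagreement, bounds the increments of the weights, and cuts the resulting convolution at time $t-2\log(t)/c$. This cut is the source of the burn-in period.

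We show that each part can be replaced by a one-step recursion. Our contributions are the following.
\smallskip

\noindent$\bullet$ We obtain both convergence theorems for \textsc{GoRank} from the single recursion $\vv U_s=\vv f+\vv S_s\vv U_{s+1}$, where $\vv S_s$ is a swap. No correlation between two times has to be estimated.

\noindent$\bullet$ We prove the convergence theorem for \textsc{GoTrim} by a change of variable and a scalar induction. The bound holds for every $t\ge1$, with constant $6$ where the original has at least $27$.

\noindent$\bullet$ As by-products, we replace one factor $1/c$ by $\sqrt n$, where $n$ is the number of nodes, and we bound the mean squared error.
\smallskip

Section~\ref{sec:background} fixes the framework and discusses earlier work. Sections~\ref{sec:rank} and~\ref{sec:trim} state the results for ranks and trimmed means, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is in Sections~\ref{app:aux}--\ref{app:trim} of the Supplementary Material. It uses only elementary linear algebra and Markov's inequality.

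\section{Background and Preliminaries}\label{sec:background}

We work in the setting of \cite{source}, which we now recall.

\subsection{Problem Formulation and Framework}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\vv e_k$ for the coordinate vectors of $\mathbb{R}^n$, $\one$ for the all-ones vector and $\Id$ for the identity matrix. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, the entrywise product is $\odot$, and $\mathbb{I}$ denotes an indicator. The subspace of vectors whose coordinates sum to zero is $H$.

\paragraph{Setup.} The network is a connected, non-bipartite graph $([n],E)$ with Laplacian $\vv L$. Put $\Lam=\vv L/|E|$, and let $c>0$ be the smallest eigenvalue of $\Lam$ on $H$. Node $k$ holds a fixed real number $X_k$, and these numbers are distinct. At iteration $t\ge1$, an edge $\{i,j\}$ is drawn uniformly and independently of the past. Swapping and averaging along this edge are represented by the symmetric matrices
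\[
\vv S_t=\Id-(\vv e_i-\vv e_j)(\vv e_i-\vv e_j)^\top,\qquad \vv P_t=\tfrac12(\Id+\vv S_t).
\]
The first is a permutation matrix and the second is an orthogonal projection. Both fix $\one$ and map $H$ into itself. By the definition of the Laplacian,
\begin{equation}\label{eq:means}
\E[\vv S_t]=\Id-\Lam,\qquad \E[\vv P_t]=\Id-\tfrac12\Lam .
\end{equation}

\paragraph{The Decentralized Estimation Problem.} The rank of $X_k$ is $r_k=1+\sum_l\mathbb{I}_{\{X_k>X_l\}}$. For $\alpha\in(0,1/2)$, let $m=\lfloor\alpha n\rfloor$. As in \cite[Lemma~1]{source}, the inclusion interval is $I=[m+\frac12,\,n-m+\frac12]$. The quantity to be estimated is the trimmed mean
\[
\bar x_\alpha=\frac1n\sum_{k=1}^n w(r_k)X_k,\qquad\text{where}\quad w(r)=\frac{n}{n-2m}\,\mathbb{I}_{\{r\in I\}} .
\]
Let $\gamma_k\ge1/2$ be the distance from $r_k$ to the nearer endpoint of $I$. The bounds involve the same constants as in \cite{source}:
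\[
u_k=\frac{r_k-1}{n},\qquad \sigma_k=n^{3/2}\sqrt{u_k(1-u_k)},\qquad K_k=\frac{\sigma_k^2}{\gamma_k^2}.
\]
Finally, we set
\[
\varepsilon_t=\min\Big(1,\frac{2}{ct}\Big),\qquad t\ge1 .
\]

\subsection{Related Works -- State of the Art}

\paragraph{Distributed Ranking.} Circulating observations by random swaps is a technique from the gossip estimation of $U$-statistics \cite{pelckmans,colin15}; variance bounds in that setting are given in \cite{colin26}. The closest work to ours is \cite{source}, from which the algorithms and the form of the bounds are taken. Its sequel \cite{sequel} treats asynchronous ranking. Our ranking argument views the visit counts at a node as a random walk by Euclidean isometries, a classical object (see \cite{lv} and its references). Composing the random maps in reverse order is also a standard device \cite{df}.

\paragraph{Robust Mean Estimation.} We keep one step of \cite{source} unchanged: the use of Markov's inequality to pass from ranks to weights. The sequel \cite{sequel} adapts the proof in \cite{source} to the Wilcoxon statistic and bounds the expected absolute error of \textsc{GoTrim}, both after a burn-in. A one-step inequality for gossip with additive perturbations appears in \cite[Lemma~1]{goalpd}, where it is used to prove almost sure convergence. We recall that an early version of that preprint also studied rank-based trimming by Markov chain methods, but we have not been able to consult that version.

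\paragraph{Dynamic Average Consensus.} The averaging step of \textsc{GoTrim} tracks the mean of time-varying inputs. Subtracting the input from the state, so that its increments disappear from the dynamics, is a known change of variable for such problems; see the tutorial \cite{kia}. We apply it to \textsc{GoTrim} and finish with a scalar induction of the kind used in stochastic approximation \cite{chung}. Our mean square bound uses the projection property of $\vv P_t$ as in \cite{boyd}. No result from any of these papers is assumed below.

\medskip
The table compares the two proofs of the main theorem.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
 & \textbf{Van Elst et al.\ \cite{source}} & \textbf{This paper}\\
\midrule
Rank error & double sum of correlations & telescoping sum\\
Weight error & Markov's inequality & Markov's inequality\\
Averaging error & unrolled sum, bounded in three pieces & one-step induction\\
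Range of validity & $ct>2\log t$ & $t\ge1$\\
Numerical constant & at least $27$ & $6$\\
\bottomrule
\end{tabular}
\end{center}

\section{Distributed Ranking -- \textsc{GoRank}}\label{sec:rank}

In \textsc{GoRank}, copies of the observations move through the network by swaps: $\vv Y(0)=\vv X$ and $\vv Y(t)=\vv S_t\vv Y(t-1)$. Each node records how often its own observation exceeds the copy it holds. Its rank estimate at iteration $t\ge1$ is
\begin{equation}\label{eq:gorank}
R_k(t)=1+\frac nt\sum_{s=0}^{t-1}\mathbb{I}_{\{X_k>Y_k(s)\}} .
\end{equation}
In particular, $R_k(1)=1$, and $R_k(t)$ depends only on the first $t-1$ edges. The next statement contains Theorems~1 and~2 of \cite{source}, the latter with constant $2$ in place of $3$.

\begin{theorem}[Convergence of \textsc{GoRank}]\label{thm:rank}
For all $k\in[n]$ and $t\ge1$,
\[
\big|\E[R_k(t)]-r_k\big|\le\frac{\sigma_k}{ct}
\qquad\text{and}\qquad
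\E\big[(R_k(t)-r_k)^2\big]\le\sigma_k^2\,\varepsilon_t .
\]
\end{theorem}

The proof, in Section~\ref{app:rank}, follows the centered vector that counts how long each observation has stayed at node $k$. This vector is built by repeatedly permuting coordinates and adding a fixed vector. Each step changes its squared norm by an \emph{affine} function of the vector, so a bound on its mean also bounds its second moment.

\section{\textsc{GoTrim} -- Trimmed Means Estimation}\label{sec:trim}

We now state the main theorem, followed by two refinements.

\subsection{Algorithm -- Convergence Analysis}

\textsc{GoTrim} starts from $\vv Z(0)=\vv W(0)=\vv 0$. At iteration $t\ge1$, each node recomputes its weight and corrects its estimate for the change. The two endpoints of the selected edge then average their estimates:
\begin{equation}\label{eq:gotrim}
W_k(t)=w(R_k(t)),\qquad
\vv Z(t)=\vv P_t\Big(\vv Z(t-1)+\big(\vv W(t)-\vv W(t-1)\big)\odot\vv X\Big).
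\end{equation}

\begin{theorem}[Convergence in Expectation of \textsc{GoTrim}]\label{thm:trim}
Suppose that $m\ge1$. For every $t\ge1$,
\[
\big\|\E[\vv Z(t)]-\bar x_\alpha\one\big\|\le\frac{6}{(1-2\alpha)\,c^2t}\,\|\vv K\odot\vv X\| .
\]
\end{theorem}

The proof is in Section~\ref{app:trim}. For comparison, the explicit form of \cite[Theorem~3]{source}, given in the supplement of that paper, bounds the same quantity by
\begin{equation}\label{eq:original}
\Big(\frac5{ct}+\frac4{ct-2\log t}\Big)\frac{3}{c(1-2\alpha)}\,\|\vv K\odot\vv X\|
\end{equation}
once $t$ is large enough that $ct>2\log t$. The first factor is then at least $9/(ct)$, so Theorem~\ref{thm:trim} implies that result, constants included.

\begin{remark}\label{rk:zero}
The condition $m\ge1$ says that something is trimmed. It is not stated in \cite{source}, but the bound \eqref{eq:original} is false without it. When $m=0$, the smallest observation $X_{\min}$ contributes to $\bar x_\alpha$, although its coefficient in $\vv K$ is zero. Section~\ref{app:zero} proves that Theorem~\ref{thm:trim} then holds with the additional term $(1-c/2)^t|X_{\min}|$, and that this term cannot be dropped.
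\end{remark}

\subsection{Refinements -- Connectivity and Mean Squared Error}

The authors of \cite{source} remark that their experiments suggest faster convergence than the factor $1/c^2$ indicates. The recursion behind Theorem~\ref{thm:trim} confirms this. It also controls the fluctuations of the estimates.

\begin{corollary}\label{cor}
Suppose that $m\ge1$, and let $M=(1-2\alpha)^{-2}\sum_kK_kX_k^2$. For every $t\ge1$,
\[
\text{\rm(a)}\quad\big\|\E[\vv Z(t)]-\bar x_\alpha\one\big\|\le\frac{6\,\|\vv K\odot\vv X\|_1}{(1-2\alpha)\,ct},
\qquad\quad
\text{\rm(b)}\quad\E\big\|\vv Z(t)-\bar x_\alpha\one\big\|^2\le\frac{12M}{c^2t}.
\]
\end{corollary}

The proof is in Section~\ref{app:cor}. Since $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$, part (a) replaces one factor $1/c$ in Theorem~\ref{thm:trim} by $\sqrt n$. This is a gain on every graph with $n\ge6$, because $\Lam$ has trace $2$ and hence $1/c\ge(n-1)/2$. Part (b) gives an expected absolute error of order $\sqrt{M/(c^2t)}$, whereas the bound in \cite[Theorem~3]{sequel} is of order $\sqrt{M/(c^3t)}$.

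\section{Conclusion and Discussion}\label{sec:conclusion}

The convergence rates of \textsc{GoRank} and \textsc{GoTrim} follow from two one-step recursions, joined by Markov's inequality.

\paragraph{Bipartite Graphs.} Non-bipartiteness is used only to ensure that $|E|\ge n$. The results therefore hold on every connected graph with a cycle, including two-dimensional grids.

\paragraph{Scope.} We have considered the synchronous convergence theorems of \cite{source}. We do not revisit its separate breakdown point analysis, and we do not claim that the rate $1/t$ is optimal for \textsc{GoTrim}.

\newpage
\appendix

\section*{Outline of the Supplementary Material}

Section~\ref{app:aux} proves two elementary facts. Sections~\ref{app:rank} and~\ref{app:trim} prove Theorems~\ref{thm:rank} and~\ref{thm:trim}. Section~\ref{app:extra}, which the two theorems do not need, proves Corollary~\ref{cor} and Remark~\ref{rk:zero}.

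\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:spectrum}
The eigenvalues of $\Lam$ on $H$ lie in $[c,1]$. In particular, $c\le1$.
\end{lemma}

\begin{proof}
The lower bound is the definition of $c$. The graph is connected and has a cycle, so $|E|\ge n$. Thus, for $\vv x\in H$, we have $\vv x^\top\vv L\vv x\le\sum_{i<j}(x_i-x_j)^2=n\|\vv x\|^2\le|E|\,\|\vv x\|^2$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $c/2\le\mu\le1$. Suppose that nonnegative numbers $a_t$ satisfy $a_0\le\beta$ and $a_t\le(1-\mu)a_{t-1}+\mu\beta\varepsilon_t$ for $t\ge1$. Then $t\,a_t\le4\beta/c$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Since $\varepsilon_t\le1$, every $a_t$ is at most $\beta$. The claim is trivial for $t=0$, and by induction
\[
t\,a_t\le(1-\mu)(t-1)a_{t-1}+a_{t-1}+\mu\beta\,t\varepsilon_t
\le(1-\mu)\frac{4\beta}c+\beta+\frac{2\mu\beta}c\le\frac{4\beta}c .\qedhere
\]
\end{proof}

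\section{Convergence Analysis of \textsc{GoRank}}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Fix $k$ and $t$. Let $\vv f=\vv e_k-\one/n$, so that $\vv f\in H$ and $\|\vv f\|\le1$. Define vectors of $H$ backwards in time by
\[
\vv U_{t+1}=\vv 0,\qquad \vv U_s=\vv f+\vv S_s\vv U_{s+1}\quad(s=t,\dots,1).
\]
Then $\vv U_1=\sum_{s=0}^{t-1}\vv S_1\cdots\vv S_s\vv f$, the empty product being $\Id$. In particular, $\|\vv U_1\|\le t$.

Let $\vv h=(\mathbb{I}_{\{X_k>X_l\}}-u_k)_{l\in[n]}$. This vector lies in $H$ and has norm $\sigma_k/n$. The swaps permute the entries of $\vv h$ as they permute those of $\vv X$, so
$\mathbb{I}_{\{X_k>Y_k(s)\}}-u_k=\vv e_k^\top\vv S_s\cdots\vv S_1\vv h=\vv h^\top\vv S_1\cdots\vv S_s\vv f$. Hence \eqref{eq:gorank} reads
\begin{equation}\label{eq:rankerror}
R_k(t)-r_k=\frac nt\,\vv h^\top\vv U_1 .
\end{equation}

The vector $\vv U_{s+1}$ involves only swaps later than $\vv S_s$, so it is independent of $\vv S_s$. By \eqref{eq:means} and Lemma~\ref{lem:spectrum}, $\|\E\vv U_s\|\le1+(1-c)\|\E\vv U_{s+1}\|$. It follows that $\|\E\vv U_s\|\le1/c$ for every $s$.

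Since $\vv S_s$ is an isometry, $\|\vv U_{s+1}\|=\|\vv U_s-\vv f\|$. Squaring gives $\|\vv U_s\|^2-\|\vv U_{s+1}\|^2\le2\,\vv f^\top\vv U_s$. Summing over $s$ and taking expectations,
\[
\E\|\vv U_1\|^2\le2\sum_{s=1}^t\vv f^\top\E\vv U_s\le\frac{2t}c .
\]
We now have $\|\E\vv U_1\|\le1/c$ and $\E\|\vv U_1\|^2\le t^2\varepsilon_t$. Both claims follow from \eqref{eq:rankerror} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Convergence Proof for \textsc{GoTrim}}\label{app:trim}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Let $\vv x^*=(w(r_k)X_k)_{k\in[n]}$, whose coordinates have mean $\bar x_\alpha$. Put
\[
\vv D(t)=\vv W(t)\odot\vv X-\vv x^*,\qquad b_k=\frac{K_k|X_k|}{1-2\alpha}.
\]
For $t\ge1$, the weight $W_k(t)$ can be wrong only if $|R_k(t)-r_k|\ge\gamma_k$, and it is then wrong by $n/(n-2m)\le1/(1-2\alpha)$. Markov's inequality and Theorem~\ref{thm:rank} give
\begin{equation}\label{eq:weights}
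\mathbb{P}\big(W_k(t)\ne w(r_k)\big)\le K_k\varepsilon_t,
\qquad\text{hence}\qquad \E|D_k(t)|\le b_k\varepsilon_t .
\end{equation}
As $m\ge1$, we have $R_k(1)=1\notin I$. Thus $\vv D(1)=-\vv x^*$, and \eqref{eq:weights} shows that $|x_k^*|\le b_k$.

Now set $\vv V(t)=\vv Z(t)-\bar x_\alpha\one-\vv D(t)$. Since $\vv P_t$ fixes $\one$, the update \eqref{eq:gotrim} says that $\vv Z(t)-\bar x_\alpha\one=\vv P_t(\vv V(t-1)+\vv D(t))$. Equivalently,
\begin{equation}\label{eq:V}
\vv V(t)=\vv P_t\vv V(t-1)-(\Id-\vv P_t)\vv D(t).
\end{equation}
The initial value $\vv V(0)=\vv x^*-\bar x_\alpha\one$ is the orthogonal projection of $\vv x^*$ onto $H$, so $\|\vv V(0)\|\le\|\vv b\|$. The range of $\Id-\vv P_t$ lies in $H$, so $\vv V(t)\in H$ for all $t$.

Both $\vv V(t-1)$ and $\vv D(t)$ depend only on the first $t-1$ edges, and are therefore independent of $\vv P_t$. By \eqref{eq:means}, the means $\vv v(t)=\E\vv V(t)$ and $\vv d(t)=\E\vv D(t)$ satisfy
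\begin{equation}\label{eq:v}
\vv v(t)=\big(\Id-\tfrac12\Lam\big)\vv v(t-1)-\tfrac12\Lam\,\vv d(t).
\end{equation}
Lemma~\ref{lem:spectrum} and \eqref{eq:weights} yield
\[
\|\vv v(t)\|\le\Big(1-\frac c2\Big)\|\vv v(t-1)\|+\frac12\|\vv b\|\,\varepsilon_t .
\]
Applying Lemma~\ref{lem:scalar} with $\mu=c/2$ and $\beta=\|\vv b\|/c$, we conclude that
\[
\big\|\E[\vv Z(t)]-\bar x_\alpha\one\big\|\le\|\vv v(t)\|+\|\vv d(t)\|
\le\frac{4\|\vv b\|}{c^2t}+\frac{2\|\vv b\|}{ct}\le\frac{6\|\vv b\|}{c^2t}.\qedhere
\]
\end{proof}

\section{Proofs of the Refinements}\label{app:extra}

We keep the notation of Section~\ref{app:trim}.

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

(a) Let $\vv q_1,\dots,\vv q_{n-1}$ be an orthonormal basis of $H$ consisting of eigenvectors of $\Lam/2$, with eigenvalues $\mu_j\in[c/2,1/2]$. Put $\beta_j=\sum_k|q_{jk}|\,b_k$. Then $|\vv q_j^\top\vv v(0)|=|\vv q_j^\top\vv x^*|\le\beta_j$. By \eqref{eq:weights} and \eqref{eq:v},
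\[
|\vv q_j^\top\vv v(t)|\le(1-\mu_j)\,|\vv q_j^\top\vv v(t-1)|+\mu_j\beta_j\varepsilon_t .
\]
Lemma~\ref{lem:scalar} gives $|\vv q_j^\top\vv v(t)|\le4\beta_j/(ct)$. By the triangle inequality in $\mathbb{R}^{n-1}$,
\[
\Big(\sum_j\beta_j^2\Big)^{1/2}\le\sum_kb_k\Big(\sum_jq_{jk}^2\Big)^{1/2}\le\|\vv b\|_1 .
\]
Hence $\|\vv v(t)\|\le4\|\vv b\|_1/(ct)$. Adding $\|\vv d(t)\|\le2\|\vv b\|_1/(ct)$ proves (a).

\medskip\noindent
(b) Because $\vv P_t$ is an orthogonal projection, the two terms in \eqref{eq:V} are orthogonal, and
\[
\|\vv V(t)\|^2=\vv V(t-1)^\top\vv P_t\vv V(t-1)+\vv D(t)^\top(\Id-\vv P_t)\vv D(t).
\]
The first inequality in \eqref{eq:weights} gives $\E\|\vv D(t)\|^2\le M\varepsilon_t$. In particular, $\|\vv V(0)\|^2\le\|\vv D(1)\|^2\le M$. Independence, \eqref{eq:means} and Lemma~\ref{lem:spectrum} now yield
\[
\E\|\vv V(t)\|^2\le\Big(1-\frac c2\Big)\E\|\vv V(t-1)\|^2+\frac12M\varepsilon_t .
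\]
Lemma~\ref{lem:scalar}, with $\mu=c/2$ and $\beta=M/c$, gives $\E\|\vv V(t)\|^2\le4M/(c^2t)$. The claim follows from $\|\vv V(t)+\vv D(t)\|^2\le2\|\vv V(t)\|^2+2\|\vv D(t)\|^2$. \qed

\subsection{Proof of Remark~\ref{rk:zero}}\label{app:zero}

Section~\ref{app:trim} used $m\ge1$ only to show that $|x_k^*|\le b_k$. Suppose that $m=0$, so that $\vv x^*=\vv X$, and let $\ell$ be the node of rank $1$. For $k\ne\ell$, we have $\sigma_k^2=n(r_k-1)(n-r_k+1)\ge n(n-1)$ and $\gamma_k\le n/2$. Thus $K_k\ge1$, and $|x_k^*|\le b_k$ still holds for these $k$. Define
\[
\vv g(t)=X_\ell\,\big(\Id-\tfrac12\Lam\big)^t(\vv e_\ell-\one/n).
\]
The sequence $\vv v(t)-\vv g(t)$ also satisfies \eqref{eq:v}. It starts at the projection of $\vv X-X_\ell\vv e_\ell$ onto $H$, which has norm at most $\|\vv b\|$. The end of the proof of Theorem~\ref{thm:trim} therefore gives
\[
\big\|\E[\vv Z(t)]-\bar x_\alpha\one-\vv g(t)\big\|\le\frac{6\|\vv b\|}{c^2t}.
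\]
Since $\|\vv g(t)\|\le(1-c/2)^t|X_\ell|$, this proves the corrected bound.

Finally, fix $t$ and let $X_\ell\to-\infty$. The ranks do not change and $K_\ell=0$, so $\vv b$ and \eqref{eq:original} stay fixed. However, $\Id-\Lam/2$ is invertible, so $\|\vv g(t)\|\to\infty$. By the last display the bias tends to infinity, and it cannot be bounded by \eqref{eq:original}. \qed

\end{document}
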